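# Sum-of-Squares Lower Bounds for Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $n$ Gaussian points in $\mathbb R^d$, label them at random, and fit the labels with a predictor that sees each point through an $r$-dimensional projection. A basic question is how many points an algorithm needs in order to prove that no good fit exists.

Statistical query and low-degree bounds for these multi-index models are well developed. For the Sum-of-Squares (SoS) hierarchy, the closest earlier bounds concern unlabeled problems with one hidden direction.

We determine the limiting value of the SoS relaxation of empirical risk minimization for every fixed multi-index class. If $d^{s+\varepsilon}\le n\le d^{s+1-\varepsilon}$, then at every degree from $2s$ to $d^{\Omega(\varepsilon)}$ the value is given by the best degree-$2s$ polynomial minorant of the loss. In addition:

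- the Rademacher complexity that SoS certifies is half the polynomial sandwiching gap;
- SoS needs $d^{\Omega(\log r)}$ samples to refute a perfect fit by an intersection of $r$ halfspaces;
- a planted model with generative leap exponent $k\ge3$ has spurious SoS solutions up to $d^{\lceil k/2\rceil-\varepsilon}$ samples.

The proof builds on the samplewise truncation of noiseless models used by Ding and Hua [DH23]. We apply it to the Cholesky factor of the posterior and show that it almost preserves products.

## 1 Introduction

A multi-index model is a predictor $x\mapsto f(W^\top x)$, where $W$ has a small number $r$ of orthonormal columns. Halfspaces, their intersections, and neural networks with a narrow first layer have this form.

Under Gaussian inputs these models appear to have a large statistical-computational gap. About $d$ samples typically determine $W$, whereas low-degree algorithms need about $d^{k/2}$, where $k$ is the generative leap exponent [DLB25].

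Such bounds do not settle the power of convex relaxations. A relaxation of the training problem can impose a hard constraint at every sample, and a lower bound must respect all these constraints at once. To our knowledge, the following question was open.

**Question 1.1.** *What can SoS prove about the training loss of a multi-index model on $n$ Gaussian samples? Does it fail up to the generative leap threshold?*

We answer the first part with an exact formula and the second in the affirmative.

### 1.1 Models

Let $\gamma=N(0,I_r)$. A law on $\mathbb R^r$ *matches $m$ moments* if it agrees with $\gamma$ on all polynomials of degree at most $m$. The points $x_1,\dots,x_n$ are i.i.d. $N(0,I_d)$. Both $d$ and $n$ tend to infinity, with $n\le d^{O(1)}$, and the rest of the model is fixed.

**Model 1.2 (Random labels).** The labels $y_i\in\mathcal Y$ are i.i.d. and independent of the points.

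**Model 1.3 (Planted labels).** Each $y_i$ is drawn from a fixed conditional law given $z=W_*^\top x_i$, where $W_*^\top W_*=I_r$.

The planted model has *generative leap exponent at least $k$* if, after a rotation, $z$ splits as $(z',z'')$ with $z''$ nonempty, and the law of $z''$ given $(y,z')$ almost surely matches $k-1$ moments.

### 1.2 Learning and refutation

Fix a measurable loss $\ell:\mathbb R^r\times\mathcal Y\to[0,1]$. We assume that $\mathcal Y$ is finite or that $\ell$ is upper semicontinuous in its first argument. The training problem is
$$\min_{W^\top W=I_r}\ \frac1n\sum_{i=1}^n\ell(W^\top x_i,y_i).$$
In *refutation*, the data follow Model 1.2 and the goal is to certify a lower bound on this minimum. In *learning*, they follow Model 1.3 and the goal is to find the span of $W_*$. We prove our bounds for refutation and transfer them to learning.

### 1.3 Sum-of-Squares framework

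A *degree-$D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$. It *satisfies* $g=0$ if $\tilde{\mathbb E}[gf]=0$ whenever the degree permits.

**Definition 1.4 (SoS value).** Introduce a variable $\tau_i$ for the loss on sample $i$. A *local axiom* is a polynomial $g(W^\top x_i,\tau_i)$ such that $g(z,\ell(z,y_i))\ge0$ for all $z$. Let $\mathrm{SoS}_D$ be the infimum of $\tilde{\mathbb E}\frac1n\sum_i\tau_i$ over degree-$D$ pseudo-expectations in $(W,\tau)$ that satisfy $W^\top W=I$ and
$$\tilde{\mathbb E}[f^2g_1\cdots g_b]\ge0$$
for all local axioms $g_1,\dots,g_b$ and all $f$, subject to the degree bound.

Thus the relaxation may use every true polynomial inequality about a single sample.

### 1.4 Our results

Define
$$V_s=\mathbb E_y\max\{\mathbb E_\gamma g:\ \deg g\le2s,\ \ g\le\ell(\cdot,y)\text{ on }\mathbb R^r\}.$$
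Below, $\varepsilon\in(0,1/4]$ is fixed, and $c>0$ depends only on $r$ and on $s$ or $k$. Each conclusion holds with probability $1-o(1)$.

**Theorem 1.5 (Value of the relaxation).** *Consider Model 1.2 and an integer $s\ge1$.*

1. *If $n\le d^{s+1-\varepsilon}$ and $D\le d^{c\varepsilon}$, then $\mathrm{SoS}_D\le V_s+o(1)$.*
2. *If $n\ge d^{s+\varepsilon}$ and $D\ge2s$, then $\mathrm{SoS}_D\ge V_s-o(1)$.*

Part 2 uses one axiom per sample, so its certificate has polynomial size. In the noiseless case we obtain an exact fit at every sample.

**Theorem 1.6 (Exact fit).** *Consider Model 1.2 with $\mathcal Y$ finite, and let $k\ge2$. Suppose that for each $y$, some law carried by $\{z:\ell(z,y)=0\}$ matches $k-1$ moments. If $n\le d^{k/2-\varepsilon}$ and $D\le d^{c\varepsilon}$, then $\mathrm{SoS}_D=0$.*

**Theorem 1.7 (Planted model).** *Consider Model 1.3 with leap exponent at least $k\ge3$ and an upper semicontinuous loss. Split $W=(W',W'')$ as $z$ is split. If $n\le d^{\lceil k/2\rceil-\varepsilon}$, there is a feasible pseudo-expectation of degree $d^{c\varepsilon}$ that satisfies $W_*^\top W''=0$ and has objective at most $\mathbb E\,\ell(W_*^\top x,y)+o(1)$.*

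This solution fits the data as well as the true parameter while missing part of the true subspace entirely.

**Implication.** For uniform labels in $\{\pm1\}$ and $f:\mathbb R^r\to[-1,1]$, take $\ell=(1-yf)/2$. Then $1-2\,\mathrm{SoS}_D$ is the bound that SoS certifies on the empirical Rademacher complexity of $\{f(W^\top x)\}$.

**Corollary 1.8.** *Let $d^{s+\varepsilon}\le n\le d^{s+1-\varepsilon}$ and $2s\le D\le d^{c\varepsilon}$.*

1. *The certified Rademacher complexity tends to $\frac12\min\mathbb E_\gamma(g_+-g_-)$, where the minimum is over polynomials $g_-\le f\le g_+$ of degree at most $2s$.*
2. *For halfspaces through the origin, the limit is $(2a)!!/(2a+1)!!$ with $a=\lfloor s/2\rfloor$.*
3. *For some $r=e^{O(s)}$ and some intersection $f$ of $r$ halfspaces, $\mathrm{SoS}_D=0$.*

For halfspaces, SoS therefore certifies $1$ below $d^2$ samples, $2/3$ between $d^2$ and $d^4$, and $8/15$ between $d^4$ and $d^6$. Certifying a small constant $\alpha$ takes $d^{(\pi/2+o(1))/\alpha^2}$ samples. The true complexity is at most $\alpha$ after $O(d/\alpha^2)$ samples.

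### 1.5 Background and prior work

#### 1.5.1 Computational lower bounds for index models

Statistical query (SQ) and low-degree bounds appear in [DPLB24] for single-index models, and in [DLB25, DIKR25, LM26] for multi-index models. The SQ complexity of agnostic learning is governed by $L^1$ polynomial approximation [DKPZ21].

#### 1.5.2 SoS lower bounds for one hidden direction

Ghosh et al. [GJJ+20] show that SoS of degree $d^{\Omega(\varepsilon)}$ cannot refute $\langle w,x_i\rangle^2=1$ when $n\le d^{3/2-\varepsilon}$.

The closest work is [DKPP24], on non-Gaussian component analysis. It reaches $d^{(1-\varepsilon)k/2}$ samples at degree $o(\sqrt{\log d/\log\log d})$, under a nondegeneracy condition that excludes finitely supported laws.

Both papers use graph matrices, and both also impose Boolean constraints on $w$, which we do not. Over the sphere, Theorem 1.6 gives the exponent $k/2$ at polynomial degree, with labels, several directions and exact constraints. At degree two, sharp constants are known for ellipsoid fitting [CPTX26, MW26].

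#### 1.5.3 Relation to refutation and sandwiching

Kothari and Livni [KL18] identify refutation as the computational counterpart of Rademacher complexity. The duality between moment matching and sandwiching is standard [Baz09] and underlies the testable learners of [GKK23]. Corollary 1.8 shows that, for SoS, sandwiching is also necessary.

#### 1.5.4 Origin of the techniques

Samplewise degree comes from [BBH+21]. Ding and Hua [DH23] use it for a singular planted model. They bound the number of interacting samples, leave the degree in each sample unrestricted, and let an auxiliary noise vanish, as in [ZSWB22]. This is our starting point.

Our candidate solution is a form of pseudo-calibration [BHK+19], whose analysis also relies on an approximate factorization. We further use three-term recurrences for orthogonal polynomials [DX14], expansion in the inverse dimension in the spirit of [CGTV24], and Hilbert function counting in the spirit of [Frö85].

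## 2 Preliminaries

### 2.1 Notations

The letter $C$ denotes constants depending only on $r$ and $k$. Matrix norms are operator norms unless marked $F$. For $G\succeq0$, the matrices $G^+$ and $G^{-1/2}$ are inverses on the range and vanish on the kernel.

A random matrix is *subpolynomial* if every fixed moment of its norm is at most $d^{o(1)}$. We write $\mathsf H_j(x)$ for the normalized Hermite tensor of order $j$. For $j\ge1$ and Gaussian $x$, its entries are centered and their covariance matrix is at most $I$.

### 2.2 Moment-matching rules

An *$m$-rule* is a finitely supported law that matches $m$ moments, such that every function on its support extends to a polynomial of degree at most $m$. Appendix A reduces all our lower bounds to the following theorem.

**Theorem 2.1.** *Let $k\ge2$ and let $\mathcal A$ be a finite family of $(k-1)$-rules. Draw $A_1,\dots,A_n$ i.i.d. from a fixed law on $\mathcal A$, independently of the points, and put $\Omega_i=\operatorname{supp}A_i$. Suppose $n\le d^{k/2-\varepsilon}$. With probability $1-o(1)$, some pseudo-expectation of degree $d^{c\varepsilon}$ satisfies $W^\top W=I$ and $g(W^\top x_i)=0$ for every $i$ and every polynomial $g$ vanishing on $\Omega_i$. Here $c=c(r,k)>0$.*

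To prove it, we place the columns of $W$ in disjoint blocks of coordinates. From here through Section 5, and in Appendix C, $d$ denotes the block size. This changes only constants. The unknown is then
$$u=(u^1,\dots,u^r)\in\mathbb S=(S^{d-1})^r,\qquad z_i=(\langle u^c,x_i^c\rangle)_{c\le r}.$$

Let $\nu$ be uniform on $\mathbb S$. Let $\mathcal P_j\subset L^2(\nu)$ be the polynomial functions of degree at most $j$, and call $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$ *level $j$*.

Multiplication by a coordinate $u_a$ is $c_a+c_a^\top$, where $c_a$ raises the level by one. On harmonics of degree $j\ge1$ of a single sphere, $\sum_ac_ac_a^\top=j/(d+2j-2)$. Hence the block row $[c_1,\dots,c_{rd}]$ into level $j$ satisfies
$$\|[c_a]_a\|\le\sqrt{j/d}.\tag{2.1}$$

### 2.3 Samplewise truncation

A *set function* assigns a matrix $F(S)$ to the samples $(x_i,A_i)_{i\in S}$. Put
$$F_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S),\qquad F^{\le p}(S)=\sum_{T\subseteq S,\ |T|\le p}F_T.$$
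The truncation is defined on large sets, but uses only the values of $F$ on sets of size at most $p$.

We say that $F$ has *order at most $q$* if $F_T=0$ for $|T|>q$. The order of a product is at most the sum of the orders. If $R_\theta$ contains each index independently with probability $\theta$, then
$$\mathbb E_{R_\theta}F(S\cap R_\theta)=\sum_t\theta^t\sum_{T\subseteq S,\ |T|=t}F_T.\tag{2.2}$$
For $F$ of order at most $q$, polynomial interpolation expresses every coefficient on the right as a combination of $q+1$ such averages. The weights are bounded in terms of $q$.

## 3 Overview of techniques

### 3.1 Noiseless posteriors

Under random labels, no true $u$ satisfies all the constraints $z_i\in\Omega_i$. A small set $S$ of constraints is satisfiable, and vanishing smoothing defines a positive measure $\mu_S$ on its solutions. Our candidate is the signed measure $\mu^{\le p}([n])$.

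### 3.2 Truncating a factorization

For small $S$, the moment matrix factors as $M=\Psi^\top\Psi$ with $\Psi$ block triangular. We truncate $\Psi$ itself. If truncation almost preserves products, this factorization survives on all $n$ samples, as do the identities that express the constraints.

### 3.3 Where the threshold comes from

Multiplication by $u$ moves between levels of orthogonal polynomials. A step up has norm about $1$, a step within a level about $d^{-1/4}$, and a step down about $d^{-1/2}$.

By moment matching, a new sample acts through at least $k$ steps. Its effect on a diagonal block therefore has variance about $d^{-k/2}$. A martingale argument then controls $d^{k/2}$ samples.

### 3.4 Growing degree and exact constraints

This argument treats fixed degrees and gives poor constants. We use it only to show that certain coefficients of an expansion in $1/d$ vanish. Cauchy estimates bound the remaining coefficients, which lets the degree grow polynomially. A dimension count then makes the constraints exact.

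## 4 Truncation almost preserves products

Let $J$ be the degree. The integer $B$ bounds $J^2$ and the size of every set on which we form a posterior. We assume that $B$ exceeds a constant depending on $\mathcal A$, and that $d\ge B^C$.

### 4.1 Exact formula for the posterior

For a set $T$ of size $t$, let $I+\xi^c$ be the Gram matrix of $(x_i^c/\sqrt d)_{i\in T}$. Call $T$ *regular* if all entries of all $\xi^c$ have absolute value at most $d^{-1/4}$. Regularity passes to subsets and fails with probability at most $Ct^2e^{-\sqrt d/C}$.

Let $L_i^\sigma$ be the density, relative to $\gamma$, of $A_i*N(0,\sigma^2I)$. For regular $S$, define the unnormalized posterior as the weak limit
$$\mu_S=\lim_{\sigma\to0}\ \prod_{i\in S}L_i^\sigma(z_i)\,\nu.$$

To compute it, fix a regular $T\supseteq S$. Let $u_\perp^c$ be the part of $u^c$ orthogonal to $(x_i^c)_{i\in T}$, and write $z^c=(z_i^c)_{i\in T}$. Then
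$$|u_\perp^c|^2=1-Q_c/d,\qquad Q_c=(z^c)^\top(I+\xi^c)^{-1}z^c.$$
By harmonic decomposition, every polynomial on $\mathbb S$ has a unique expansion
$$f=\sum_{l,b}f_{l,b}(z_T)\,Y_{l,b}(u_\perp),\qquad \deg f=\max_{l,b}(|l|+\deg f_{l,b}).\tag{4.1}$$
Here $l=(l_1,\dots,l_r)$. The $Y_{l,b}$ are products of homogeneous harmonics of these degrees, orthonormal on $(S^{d-t-1})^r$.

Under $\nu$, the vector $z^c$ has density proportional to $(1-Q_c/d)_+^{(d-t-2)/2}$, and the direction of $u_\perp^c$ is uniform and independent of it. This density is continuous. So the limit exists and
$$\mu_S(fg)=\kappa_T\sum_{l,b}\int f_{l,b}\,g_{l,b}\,w_l\,d\pi_S,\tag{4.2}$$
where $\kappa_T>0$ does not depend on $S$, and
$$\pi_S=\bigotimes_{i\in S}A_i\otimes\bigotimes_{i\in T\setminus S}\gamma,\qquad w_l=\prod_c(1-Q_c/d)_+^{(d-t-2)/2+l_c}\,e^{|z^c|^2/2}.$$

### 4.2 Factorization and constraints

For $f\in\mathcal H_j$, let $[f]$ be its residual after projection onto $\mathcal P_{j-1}$ in $L^2(\mu_S)$. Define $G_j\succeq0$ by $\langle f,G_jg\rangle=\mu_S([f][g])$.

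The isometries $[f]\mapsto G_j^{1/2}f$ together define a linear map $\Psi$ on polynomials. It is block upper triangular, and
$$\mu_S(fg)=\langle\Psi f,\Psi g\rangle,\qquad \Psi_{jj}=G_j^{1/2},\qquad \operatorname{ran}\Psi=\bigoplus_j\operatorname{ran}G_j.$$
Let $\Pi$ be the orthogonal projector onto this range.

For each rule $A_i$, fix a basis $\mathcal G_i$, adapted to degree, of the polynomials of degree at most $k$ that vanish on $\Omega_i$. It has two properties.

- By the interpolation property, every form of degree $k$ is the leading form of a polynomial vanishing on $\Omega_i$. So the leading forms of $\mathcal G_i$ generate those of the whole vanishing ideal.
- Every $g\in\mathcal G_i$ has degree at least $k/2$, because $\mathbb E_{A_i}g^2=0<\mathbb E_\gamma g^2$.

Let $c_{i,g}$ be the part of multiplication by $g(z_i)$ that raises the level by $\deg g$. On $\mathcal P_J$, define
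$$Kf=\sum_{i\in S}\sum_{g\in\mathcal G_i}g(z_i)\,c_{i,g}^\top f.$$
This operator is block upper triangular, with diagonal blocks $K_j=\sum_{i,g}c_{i,g}c_{i,g}^\top$, and $\Psi K=0$.

Finally, let $\chi_i(X)/(1-X)$ be the generating function for the dimensions of the spaces of polynomial functions of degree at most $j$ on $\Omega_i$. Define
$$h_j^{(d)}(S)=[X^j]\ \frac{(1-X^2)^r}{(1-X)^{rd+1}}\prod_{i\in S}(1-X)^r\chi_i(X).\tag{4.3}$$
Each factor in the product is $1+O(X)$, so $h_j^{(d)}$ has order at most $j$.

**Lemma 4.1.** *For regular $S$, we have $\operatorname{ran}K_j=\ker G_j$, and $Z=(\Psi+K)^{-1}$ exists. Put $R=\Psi Z$, $\Phi=RZ$ and $M=\Psi^\top\Psi$. Then*
$$R=I-KZ,\quad R^2=R,\quad MR=M,\quad R=\Phi\Psi,\quad \operatorname{tr}(R|_{\mathcal P_j})=h_j^{(d)}(S).$$

*Proof.* Take $T=S$ in (4.2). The weights are positive on $\prod_i\Omega_i$, so $f$ is null exactly when every $f_{l,b}$ vanishes on this product. Tensoring degree-adapted bases shows that the leading forms of such polynomials are generated by those of the $\mathcal G_i$. Thus $\ker G_j=\operatorname{ran}K_j$.

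Harmonics in dimension $d-t$ have generating function $(1-X^2)(1-X)^{t-d}$. Counting in (4.1) gives $\operatorname{rank}\Psi|_{\mathcal P_j}=h_j^{(d)}(S)$.

The diagonal blocks of $\Psi+K$ have inverses $G_j^{-1/2}+K_j^+$, so $Z$ exists. Since $\Psi K=0$, a dimension count gives $\operatorname{ran}K=\ker\Psi$ and $\mathcal P_J=\operatorname{ran}\Psi\oplus\ker\Psi$. The identity $I=\Psi Z+KZ$ shows that $R$ is the associated projection onto $\operatorname{ran}\Psi$.

This gives every claim except $R=\Phi\Psi$. For that one, $\Psi(Z\Psi-I)=R\Psi-\Psi=0$, and hence $R(Z\Psi-I)=0$. ∎

Let $\mathcal F=\{\Psi,\Psi^\top,K,Z,R,\Phi,M\}$. All the matrices above are set to zero on irregular sets.

### 4.3 Bounds for fixed degree

In this subsection $J$, $p$ and all levels are fixed, and $N=\lfloor d^{k/2}\rfloor$. Set functions may also depend on one extra independent sample, with index $0$.

The formal Hermite expansion of $A_0$ relative to $\gamma$ is $1+\sum_{l\ge k}L_l$, where $L_l$ has degree $l$. Let $\Delta$ represent multiplication by $\sum_{k\le l\le\bar l}L_l(z_0)$ in the coordinates $\Psi(S)$. The next lemma is proved in Appendix C.3.

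**Lemma 4.2.** *Let $|S|$ be bounded.*

1. *If $S$ is regular, then $\|\Psi\|=O(1)$ on $\mathcal P_J$. Every eigenvalue of $G_j$ and of $K_j$ is zero or lies within $O(d^{-1/4})$ of a fixed finite subset of $(0,\infty)$.*
2. *If $S\cup\{0\}$ is regular, then $\mu_{S\cup\{0\}}(fg)=\langle\Psi f,\Lambda\Psi g\rangle$ on $\mathcal P_J$ for a matrix $\Lambda=\Pi\Lambda\Pi\succeq0$. Its compressions to the spaces $\mathcal P_j$ have spectra as in part 1. For any fixed $q$, a large enough constant $\bar l$ gives $\|\Lambda-\Pi-\Delta\|=O(d^{-q})$ after compression to $\mathcal P_J$.*

Set $\Lambda=0$ when $S\cup\{0\}$ is irregular.

Call $F$ *$p$-tame* if $F^{\le p}(S)$ is subpolynomial, uniformly over $S\subseteq[N]$. Call it *$p$-tame at scale $d^a$* if $d^{-a}F$ is $p$-tame.

**Lemma 4.3.**

1. *Sums, products and transposes of $p$-tame functions are $p$-tame, as are their tensor products with an identity.*
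2. *Tameness is preserved by a perturbation whose $L^q$ norms are $O(N^{-p})$ on sets of size at most $p$, for every fixed $q$.*
3. *Suppose $F$ is symmetric and $p$-tame, with spectra as in Lemma 4.2 on sets of size at most $p$. Then $F^{1/2}$, $F^{-1/2}$ and $F^+$ are $p$-tame.*

*Proof.* In part 1, only products need an argument. We have
$$(F_1\cdots F_b)^{\le p}=(F_1^{\le p}\cdots F_b^{\le p})^{\le p},$$
and the inner product has order at most $bp$. By (2.2), the left side at $S$ is a bounded combination of averages of
$$F_1^{\le p}(S\cap R_\theta)\cdots F_b^{\le p}(S\cap R_\theta).\tag{4.4}$$
Hölder's inequality gives the claim.

Part 2 holds because a truncation has $O(N^p)$ terms.

For part 3, extend the desired scalar function by zero near the origin. Choose a polynomial that agrees with it to a high fixed order at zero and at each point of the finite set. On small sets the approximation error is $O(N^{-p})$, so parts 1 and 2 apply. ∎

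**Lemma 4.4.** *For all fixed $j\le m$ and $p$, the block $\Psi_{jm}$ is $p$-tame at scale $d^{(m-j)/4}$. Every member of $\mathcal F$ is $p$-tame at scale $d^{CJ}$, where $C$ does not depend on $p$.*

*Proof.* Put $G_{jm}=G_j^{1/2}\Psi_{jm}$, so that $\langle f,G_{jm}g\rangle=\mu_S([f]g)$ and $G_{jj}=G_j$. Since $\Psi_{jm}=G_j^{-1/2}G_{jm}$, Lemma 4.3 reduces the first claim to the same claim for $G_{jm}$.

We use induction on $p$, for all levels at once. The case $p=0$ holds because $\Psi(\emptyset)=I$. Assume the claim for $p$. Below, "tame" means $p$-tame.

**Step 1: multiplication operators.** Define $U_a$ by $U_a\Psi f=\Psi(u_af)$, with $U_a=0$ on $\ker\Pi$. These operators are symmetric and commute. Each raises the level by at most one, so $U_a=U_a^++U_a^0+U_a^-$ according to the change of level, and $U_a^-=(U_a^+)^\top$.

Comparing blocks in $U_a\Psi=\Psi(c_a+c_a^\top)$ gives, on level $j$,
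$$U_a^+=G_{j+1}^{1/2}c_aG_j^{-1/2},\qquad U_a^0=(\Psi_{j,j+1}c_a-U_a^+\Psi_{j-1,j})\,G_j^{-1/2}.$$
By (2.1), the block row $[U_a^+]_a$ is tame at scale $d^{-1/2}$, and $[U_a^0]_a$ is tame at scale $d^{-1/4}$.

Transposing gives the same scales for the block columns of $U^-$ and $U^0$. A block column has norm at most $\sqrt{rd}$ times that of the corresponding block row, so the column of $U^+$ is tame. Thus a step that changes the level by $\delta$ has column scale $d^{(\delta-1)/4}$.

Write $U_\alpha=U_{\alpha_1}\cdots U_{\alpha_l}$. Summing over paths of levels gives:
$$\text{the column }\big((U_\alpha)_{je}\big)_{\alpha\in[rd]^l}\text{ is tame at scale }d^{(j-e-l)/4}.\tag{4.5}$$
By symmetry, the corresponding row is tame at scale $d^{(e-j-l)/4}$.

**Step 2: the new sample.** Multiplication by $z_0^c$ is $\sum_ax_{0,a}U_a$, with $a$ ranging over block $c$. Its raising and lowering parts are tame, since $|x_0|/\sqrt d$ is subpolynomial. Its level-preserving part is tame by Fact B.1, applied to this Gaussian series. Hence all blocks of $\Delta$ are tame.

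Expanding in Hermite tensors also gives
$$\Delta=\sum_{k\le l\le\bar l}\ \sum_{\alpha\in[rd]^l}\eta_\alpha U_\alpha.\tag{4.6}$$
The coefficients $\eta_\alpha$ depend only on sample $0$. They are centered, and their covariance matrix has norm $O(1)$.

Let the subscript $<$ denote the levels below $j$. In the old coordinates, the new residual of $f\in\mathcal H_j$ is $(I-\Lambda_{<<}^+\Lambda_{<j})G_j^{1/2}f$. Therefore
$$G_{jm}(S\cup\{0\})=\sum_{e=j}^mG_j^{1/2}\big(\Lambda_{je}-\Lambda_{j<}\Lambda_{<<}^+\Lambda_{<e}\big)\Psi_{em}.$$
Put $\widehat\Psi_{em}=d^{-(m-e)/4}\Psi_{em}$. By Lemma 4.2,
$$\frac{G_{jm}(S\cup\{0\})-G_{jm}(S)}{d^{(m-j)/4}}=\sum_{e=j}^m\Big(V_e-d^{-(e-j)/4}\,Y^\top\Lambda_{<<}^+Y_e\Big)+\mathrm{Err},\tag{4.7}$$
where
$$V_e=d^{-(e-j)/4}G_j^{1/2}\Delta_{je}\widehat\Psi_{em},\qquad Y=\Delta_{<j}G_j^{1/2},\qquad Y_e=\Delta_{<e}\widehat\Psi_{em}.$$
We choose $\bar l$ so that every fixed $L^q$ norm of $\mathrm{Err}$ is $O(N^{-p-1})$ on sets of size at most $p$. Irregular sets contribute only a superpolynomially small amount.

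The functions $V_e$, $Y$ and $Y_e$ are tame. So is $\Lambda_{<<}^+$, by Lemmas 4.2 and 4.3.

Truncation is linear and leaves the $\eta_\alpha$ unchanged. Thus $V_e^{\le p}$ is centered in sample $0$. Let $\mathbb E_0$ denote expectation over that sample. By (4.5), (4.6) and (B.1), the matrices
$$N\,\mathbb E_0[F^\top F]\quad\text{for }F\in\{V_e^{\le p},Y^{\le p},Y_e^{\le p}\},\qquad N\,\mathbb E_0\big[V_e^{\le p}(V_e^{\le p})^\top\big]$$
are subpolynomial.

**Step 3: summing the increments.** Group the sets $T$ in $G_{jm}^{\le p+1}(S)$ by their largest element. This writes the scaled difference $G_{jm}^{\le p+1}(S)-G_{jm}(\emptyset)$ as a sum over $i\in S$. The $i$th term is the order-$p$ truncation of (4.7) at $S\cap[i-1]$, with sample $i$ in place of sample $0$.

The errors sum to $O(1)$. The terms $V_e^{\le p}$ are martingale differences, and their sum is subpolynomial by Fact B.1.

For the remaining terms, apply (4.4) with the same random set for every $i$, and condition on that set. We obtain sums $\sum_iF_i^\top O_iF_i'$, where $F_i,O_i,F_i'$ are truncations of $Y,\Lambda_{<<}^+,Y_e$. Such a sum has norm at most
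$$\max_i\|O_i\|\ \Big\|\sum_iF_i^\top F_i\Big\|^{1/2}\Big\|\sum_iF_i'^\top F_i'\Big\|^{1/2}.$$
This is subpolynomial by Fact B.1, which completes the induction.

**Step 4: the other members of $\mathcal F$.** By (2.1), the matrices $c_{i,g}$ are subpolynomial. We claim that
$$\mathbb E\,c_{i,g}c_{i,g}^\top\preceq O(d^{-\deg g})\,I.$$
It suffices to treat a monomial. By rotation invariance, the expectation is scalar on each product of harmonic spaces. Its trace there is at most a constant times the dimension of the source space, which is smaller by a factor $O(d^{-\deg g})$. This proves the claim.

Since $\deg g\ge k/2$, Fact B.1 shows that $K_j$ is tame. Hence $G_j^{-1/2}+K_j^+$ is tame. The triangle inequality shows that $K$ is tame at scale $d^{k/2}$.

So the $(j,m)$ block of $\Psi+K$ is tame at scale $d^{k(m-j)}$. Triangular inversion gives the same bound for $Z$, and products give the remaining members of $\mathcal F$. ∎

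### 4.4 Bounds for growing degree

Now let $1\le J^2\le p$ and $B=8kp$. For $F,F'\in\mathcal F$, let $\varphi$ be either of the scalar set functions
$$\|F^{\le p}\|_F^2\qquad\text{or}\qquad\|F^{\le p}F'^{\le p}-(FF')^{\le p}\|_F^2.$$
Both have order at most $4p$, and the second vanishes on sets of size at most $p$. Put $e_t(d)=\mathbb E\,\varphi_{[t]}$. The next lemma is proved in Appendix C.4.

**Lemma 4.5.** *For each $t\le4p$ there is a Laurent polynomial $\mathcal L$, independent of $d$, whose coefficients have absolute sum at most $B^{CB}$, such that for all $d\ge B^C$,*
$$|e_t(d)-\mathcal L(d)|\le B^{CB}d^{J-B/4}.$$

**Lemma 4.6.** *Let $n\le d^{k/2}$ and write $\overline F=F^{\le p}([n])$. For $F,F'\in\mathcal F$,*
$$\mathbb E\|\overline F\|_F^2\le B^{CB}d^{CJ},\qquad \mathbb E\|\overline F\,\overline{F'}-\overline{FF'}\|_F^2\le B^{CB}d^{CJ}\,(n/d^{k/2})^p.$$

*Proof.* First hold $J$ and $p$ fixed and let $d\to\infty$. By Lemmas 4.3 and 4.4, $\mathbb E\varphi(S)=O(d^{C_0J})$ uniformly over $S\subseteq[N]$, where $C_0\ge1$ does not depend on $p$.

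By (2.2), the polynomial $\sum_t\theta^t\binom Nte_t(d)$ obeys the same bound on $[0,1]$. Hence so do its coefficients, and
$$e_t(d)=O(d^{C_0J-kt/2}).$$
Since $B/4\ge kt/2$, Lemma 4.5 gives the same asymptotic bound for $\mathcal L(d)$. So $\mathcal L$ has no term with exponent above $C_0J-kt/2$.

This is a statement about coefficients, and the implied constants above play no part in it. Applying Lemma 4.5 again, we get, for every $d\ge B^C$,
$$|e_t(d)|\le B^{CB}d^{C_0J-kt/2}.$$
Finally, $\mathbb E\varphi([n])=\sum_{t\le4p}\binom nte_t(d)$. For the second choice of $\varphi$, only $t>p$ contributes. ∎

## 5 SoS lower bound with exact constraints

We now prove Theorem 2.1. Put
$$p=\lfloor d^{c_0\varepsilon}\rfloor,\qquad J=\lfloor\sqrt p\rfloor,\qquad H=d^{\varepsilon p/100}.$$
For small $c_0=c_0(r,k)$ and large $d$, we have $B^{CB}d^{CJ}\le H$ and $\dim\mathcal P_J\le H$.

By Lemma 4.6 and Markov's inequality, with probability $1-d^{-\omega(1)}$ the set $[n]$ is regular and
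$$\|\overline F\|\le H,\qquad\|\overline F\,\overline{F'}-\overline{FF'}\|\le H^{-40}\qquad(F,F'\in\mathcal F).\tag{5.1}$$
By a union bound, this holds for every prefix of the samples. It also holds in dimension $d-1$, for every $i$, for the first $i-1$ samples projected blockwise orthogonally to $x_i$. We work on this event.

Define the constraint spaces
$$\mathcal I_j(n)=\operatorname{span}\{g(z_i)f:\ i\le n,\ \ g|_{\Omega_i}=0,\ \ f\in\mathcal P_{j-\deg g}\}.$$

### 5.1 An exact projection

**Lemma 5.1.** *There is a block upper triangular $P$ such that $P^2=P$ and $\|P-\overline R\|\le H^{-36}$. For $j\le J$, it satisfies $(I-P)\mathcal P_j\subseteq\mathcal I_j(n)$ and $\operatorname{rank}P|_{\mathcal P_j}=h_j^{(d)}([n])$.*

*Proof.* The operator $K$ is a sum over single samples, so $\overline K\mathcal P_j\subseteq\mathcal I_j(n)$ exactly.

Put $R_0=I-\overline K\,\overline Z$ and $\delta=R_0^2-R_0$. By Lemma 4.1 and (5.1), $\|R_0-\overline R\|\le H^{-40}$ and $\|\delta\|\le H^{-38}$. Using the binomial series, define
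$$P=\tfrac12I+(R_0-\tfrac12I)(I+4\delta)^{-1/2}.$$
Since $(2R_0-I)^2=I+4\delta$, we have $P^2=P$. The norm bound follows from the series.

Moreover, $I-P$ equals $I-R_0$ times a block upper triangular matrix, which proves the inclusion.

The function $h_j^{(d)}$ has order at most $p$, so $\operatorname{tr}(\overline R|_{\mathcal P_j})=h_j^{(d)}([n])$. The rank of $P|_{\mathcal P_j}$ is its trace, and it differs from this integer by less than one. ∎

### 5.2 Counting the constraints

**Lemma 5.2.** *For $j\le J$, we have $\mathcal I_j(n)=\ker P\cap\mathcal P_j$.*

*Proof.* By Lemma 5.1, $\mathcal I_j(n)$ has codimension at most $h_j^{(d)}([n])$ in $\mathcal P_j$. It suffices to prove equality. We use induction on $n$, the case $n=0$ being the formula for $\dim\mathcal P_j$.

Restrict polynomials to $\mathbb S\cap\{z_n=0\}\cong(S^{d-2})^r$. By (4.1), the kernel of restriction on $\mathcal P_j$ is $\sum_cz_n^c\mathcal P_{j-1}$.

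Apply Lemma 5.1 on this smaller product of spheres to the first $n-1$ samples. Take a degree-adapted basis of the range of the resulting projection, and lift it to polynomials $f_b$ of the same degrees. Exactly $h_j^{(d-1)}([n-1])$ of them have degree at most $j$.

By induction on $j$, the products $f_bz_n^\beta$ with $\deg f_b+|\beta|\le j$ span $\mathcal P_j/\mathcal I_j(n-1)$. By (4.3), there are $h_j^{(d)}([n-1])$ such products. By the induction on $n$, this is the dimension of the quotient, so they form a basis.

In this basis, the constraints from sample $n$ lie in
$$\bigoplus_bf_b\cdot\{g(z_n):\ g|_{\Omega_n}=0,\ \deg g\le j-\deg f_b\}.$$
The codimension of this space is
$$[X^j]\ \chi_n(X)\sum_eh_e^{(d-1)}([n-1])X^e=h_j^{(d)}([n]).$$
This gives the reverse inequality. ∎

### 5.3 Proof of Theorem 2.1

Let $\lambda$ be integration against the signed measure $\mu^{\le p}([n])$, so that $\lambda(fg)=\langle f,\overline Mg\rangle$. From $MR=M$, (5.1) and Lemma 5.1,
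$$|\lambda(Pg)-\lambda(g)|\le H^{-34}\|g\|\qquad(g\in\mathcal P_J).$$

Let $f=Pf\in\mathcal P_{\lfloor J/2\rfloor}$ have norm one. From $R=\Phi\Psi$ we get $\|f-\overline\Phi\,\overline\Psi f\|\le1/2$, and hence $\|\overline\Psi f\|\ge1/(2H)$.

Rotations act transitively on $\mathbb S$, so $\|f^2\|\le\|f\|_\infty\le(\dim\mathcal P_J)^{1/2}\le H$. Using $M=\Psi^\top\Psi$, we conclude that
$$\lambda(P(f^2))\ge\|\overline\Psi f\|^2-H^{-40}-H^{-33}>0.$$

Since $\mathcal I_0(n)=0$, we have $P1=1$, and so $\lambda(1)>0$. Define
$$\tilde{\mathbb E}g=\lambda(Pg)/\lambda(1).$$
By Lemma 5.2, this functional vanishes on $\mathcal I_J(n)$. For any $f\in\mathcal P_{\lfloor J/2\rfloor}$, the difference $f^2-(Pf)^2$ lies in $\mathcal I_J(n)$, so $\tilde{\mathbb E}f^2\ge0$. The identity $W^\top W=I$ holds everywhere on $\mathbb S$.

Thus $\tilde{\mathbb E}$ is the required pseudo-expectation, of degree $J=d^{\Omega(\varepsilon)}$. ∎

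## 6 Conclusion and discussions

For training a multi-index model on random labels, SoS of degree up to $d^{\Omega(\varepsilon)}$ proves asymptotically the same bound as one polynomial minorant of the loss. This is a statement about the hierarchy and not about all efficient algorithms, since lattice methods can surpass SoS on some noiseless problems [ZSWB22]. Two questions remain.

- How does the value pass from $V_{s-1}$ to $V_s$ when $n=d^{s+o(1)}$?
- Does Theorem 1.6 hold for a continuum of labels? For upper semicontinuous losses, Theorem 1.5 gives value $o(1)$ there. Our proof of value exactly zero uses a finite family of rules.

## References

- [Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- [BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
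- [BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- [BT06] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. AMS*, 2006.
- [CGTV24] C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
- [CPTX26] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
- [DH23] J. Ding, Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124.
- [DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. NeurIPS 2025.
- [DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
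- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [DLB25] A. Damian, J. Lee, J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. NeurIPS 2025.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [DX14] C. Dunkl, Y. Xu. *Orthogonal Polynomials of Several Variables*. 2nd ed., 2014.
- [Frö85] R. Fröberg. An inequality for Hilbert series of graded algebras. *Math. Scand.*, 1985.
- [GJJ+20] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. FOCS 2020.
- [GKK23] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
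- [HSS15] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.
- [JX03] M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
- [KL18] P. Kothari, R. Livni. Improper learning by refuting. ITCS 2018.
- [LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- [MW26] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- [Sze75] G. Szegő. *Orthogonal Polynomials*. 4th ed., 1975.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## A Reductions

### A.1 Rules and duality

The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely [BT06]. So a law matching $m$ moments can be replaced by a finitely supported one inside any set of full measure.

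On a fixed finite support, the moment-matching weights form a polytope. At a vertex, the atoms have linearly independent moment vectors, so every vertex is an $m$-rule.

Fix $y$. For a moment vector $v$ of degree $m$, let $\phi(v)$ be the infimum of $\mathbb E_A\ell(\cdot,y)$ over finitely supported laws with those moments. This function is bounded and convex. The Gaussian moment vector is interior to its domain, since a nonzero nonnegative polynomial has positive Gaussian mean. A supporting affine function at that point yields
$$\inf_{A\text{ an }m\text{-rule}}\mathbb E_A\ell(\cdot,y)=\max\{\mathbb E_\gamma g:\ \deg g\le m,\ g\le\ell(\cdot,y)\}.\tag{A.1}$$

A polynomial bounded above has even degree, so $m=2s$ and $m=2s+1$ give the same value. An optimal $g$ satisfies $g\le1$ and $\mathbb E_\gamma g\ge0$. Hence $\mathbb E_\gamma|g|\le2$, and its coefficients are bounded uniformly in $y$.

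### A.2 From support constraints to local axioms

Take the pseudo-expectation of Theorem 2.1 and substitute $\tau_i=\phi_i(z_i)$, where $\phi_i$ has degree at most $k-1$ and agrees with $\ell(\cdot,y_i)$ on $\Omega_i$.

On $\Omega_i$, a local axiom then agrees with the square of a polynomial of degree at most $k-1$. Replacing the axioms by these squares one at a time verifies Definition 1.4, at the cost of a factor $2k$ in degree. Other per-sample variables, such as hidden activations, can be interpolated in the same way.

*Proof of Theorem 1.6.* For each label, choose a $(k-1)$-rule inside the zero set of the loss, and take $\phi_i=0$. ∎

*Proof of Theorem 1.5.* For part 2, let $g_i$ be an optimal degree-$2s$ minorant for $y_i$. Then $\tau_i-g_i(z_i)$ is a local axiom. Apply Lemma B.2 conditionally on the labels, and then the law of large numbers.

For part 1, take $k=2s+2$ and $m=k-1$. One countable family of rules attains the infimum in (A.1) in the limit for every $y$. For finite $\mathcal Y$ this is immediate. For an upper semicontinuous loss, take a countable dense set of rules, parametrized by atoms and weights.

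Given $\eta>0$, we can therefore choose $A(y)$ from a finite family so that $\mathbb E_y\mathbb E_{A(y)}\ell(\cdot,y)\le V_s+\eta$.

First let $n=\lfloor d^{s+1-\varepsilon}\rfloor$. Apply Theorem 2.1 with $A_i=A(y_i)$ and make the substitution above. By Lemma B.2 and moment matching, the objective is
$$\frac1n\sum_i\mathbb E_\gamma\phi_i+o(1)=\frac1n\sum_i\mathbb E_{A_i}\ell(\cdot,y_i)+o(1)\le V_s+\eta+o(1).$$

For smaller $n$, add independent samples up to this size and shuffle the list. The original samples form a uniformly random subset, and each $\tilde{\mathbb E}\tau_i$ lies in $[0,1]$. So their average differs from the full average by $o(1)$ in probability.

Since $c$ does not depend on the finite family, we may let $\eta\to0$. ∎

### A.3 From refutation to learning

*Proof of Theorem 1.7.* The projections of the $x_i$ orthogonal to $W_*$ are independent of the pairs $(y_i,z_i')$. Treat these pairs as random labels, with loss $z''\mapsto\ell((z',z''),y)$.

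Take $s=\lfloor(k-1)/2\rfloor$, so that $s+1=\lceil k/2\rceil$. Integrating a minorant against the conditional law of $z''$ shows that $V_s\le\mathbb E\ell(z,y)$. Apply Theorem 1.5 in dimension $d-r$ to obtain $W''$, and set $W'=W_*'$. ∎

### A.4 Proof of Corollary 1.8

Part 1 follows by substituting $\ell=(1-yf)/2$ into $V_s$.

For part 2, let $\mathrm{GH}_b$ be the $b$-point Gauss–Hermite rule. It matches $2b-1$ moments and underestimates the moment of order $2b$. The central weight of $\mathrm{GH}_{2a+1}$ is
$$w=\Big(\sum_{i\le a}\binom{2i}{i}4^{-i}\Big)^{-1}=\frac{(2a)!!}{(2a+1)!!}.$$

Let $g_+$ be a majorant of the sign function of degree at most $4a+2$. Its coefficient of $z^{4a+2}$ is nonnegative, and $g_+(0)\ge1$. Hence $\mathbb E_\gamma g_+\ge\mathbb E_{\mathrm{GH}_{2a+1}}g_+\ge w$.

The Chebyshev–Markov–Stieltjes construction [Sze75, §3.41] gives a majorant of degree at most $4a$ that equals the sign at the nonzero nodes and equals $1$ at zero. Its mean is $w$. Minorants follow by symmetry.

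For part 3, put $b=s+1$ and let $\kappa$ be the largest node of $\mathrm{GH}_b$. Let $f(z)=1$ exactly when $\max_cz_c\le\kappa$. The law $\mathrm{GH}_b^{\otimes r}$ serves for the positive label.

The largest node $x$ of $\mathrm{GH}_{b+1}$ lies in $(\kappa,2\sqrt{b+1}]$. Its weight is $(\sum_{j\le b}\mathsf H_j(x)^2)^{-1}\ge e^{-O(b)}$, by Cramér's bound $|\mathsf H_j(x)|\le2e^{x^2/4}$. So for some integer $q=e^{O(b)}$, a mixture $A$ of these two rules satisfies $A(z\le\kappa)^q=1/2$.

Take $r=2bq$ coordinates in $2b$ groups of size $q$. Condition $A^{\otimes r}$ on the event that an odd number of groups contain a coordinate above $\kappa$. Any $2b-1$ groups keep their joint law. The conditioned law therefore matches $2b-1$ moments and is carried by $\{f=-1\}$. Apply Theorem 1.6 with $k=2b$. ∎

## B Probability Theory Facts

### B.1 Matrix martingales

If the centered variables $\eta_\alpha$ have covariance matrix at most $bI$, then for fixed matrices $F_\alpha$,
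$$\mathbb E\Big(\sum_\alpha\eta_\alpha F_\alpha\Big)^\top\Big(\sum_\alpha\eta_\alpha F_\alpha\Big)\preceq b\sum_\alpha F_\alpha^\top F_\alpha.\tag{B.1}$$

**Fact B.1.** *Let $F_i$ be polynomially many adapted matrices of polynomial size, uniformly subpolynomial. Suppose $\sum_i\mathbb E_{i-1}F_i^\top F_i$ is subpolynomial.*

1. *If $\mathbb E_{i-1}F_i=0$ and $\sum_i\mathbb E_{i-1}F_iF_i^\top$ is also subpolynomial, then $\sum_iF_i$ is subpolynomial.*
2. *In any case, $\sum_iF_i^\top F_i$ is subpolynomial.*

*Proof.* Write $|F|_q^q=\mathbb E\operatorname{tr}(F^\top F)^{q/2}$. For martingale differences and $q\ge2$, the Burkholder inequality of [JX03] states that
$$\Big|\sum F_i\Big|_q\le C_q\Big(\Big|\big(\textstyle\sum\mathbb E_{i-1}F_i^\top F_i\big)^{1/2}\Big|_q+\Big|\big(\sum\mathbb E_{i-1}F_iF_i^\top\big)^{1/2}\Big|_q+\big(\sum|F_i|_q^q\big)^{1/q}\Big).$$
The dimensions and the number of terms cost a factor $d^{O(1/q)}$. Taking $q$ large proves part 1.

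For part 2, apply part 1 to $F_i^\top F_i-\mathbb E_{i-1}F_i^\top F_i$. For any $\eta>0$, its conditional square is at most
$$d^\eta\,\mathbb E_{i-1}F_i^\top F_i+\mathbb E_{i-1}\big[\|F_i\|^4\,1\{\|F_i\|^2>d^\eta\}\big]\,I.$$
All fixed moments of the last term are superpolynomially small. ∎

### B.2 Certifying empirical moments

**Lemma B.2.** *Let $s\ge1$, and let $g_i$ be deterministic polynomials on $\mathbb R^r$ with uniformly bounded coefficients. Suppose that either*

- *$\deg g_i\le2s$, $n\ge d^{s+\varepsilon}$ and $D\ge2s$; or*
- *$\deg g_i\le2s+1$, $n\ge d^{s+0.7}$ and $D\ge4s$.*

*With probability $1-o(1)$, uniformly over degree-$D$ pseudo-expectations satisfying $W^\top W=I$,*
$$\tilde{\mathbb E}\,\frac1n\sum_i\big(g_i(W^\top x_i)-\mathbb E_\gamma g_i\big)=o(1).$$

*Proof.* Expand in Hermite polynomials and use $W^\top W=I$. It remains to bound contractions of $\mathsf T=\frac1n\sum_ib_i\mathsf H_j(x_i)$ with columns of $W$, where $j\ge1$ and $b_i=O(1)$. We suppress subpolynomial factors.

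For $j\le2s$, flatten $\mathsf T$ into a $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$ matrix. Each $\mathsf H_j(x_i)$ has norm at most $d^s$, and by (B.1) both its variances are at most $d^s$. Fact B.1 gives $\|\mathsf T\|\lesssim\sqrt{d^s/n}$. Tensor products of columns are unit vectors under $\tilde{\mathbb E}$, so this bounds the contraction.

For $j=2s+1$ we use the usual Cauchy–Schwarz step for odd tensors [HSS15]. Let $\mathsf T_a$, for $a\in[d]$, be the $d^s\times d^s$ slices. For a column $w$ and products $v,v'$ of $s$ columns,
$$\big(\tilde{\mathbb E}\langle\mathsf T,w\otimes v\otimes v'\rangle\big)^2\le\tilde{\mathbb E}\sum_a\langle v,\mathsf T_av'\rangle^2.$$
Expand the right side over pairs of samples.

For equal samples, regard $\mathsf H_j(x_i)$ as a $d\times d^{2s}$ matrix. Part 2 of Fact B.1 bounds their contribution by $(nd+d^j)/n^2$.

For distinct samples, it suffices to bound
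$$n^{-2}\Big\|\sum_ib_i\sum_a\mathsf H_j(x_i)_a\otimes S_{i,a}\Big\|,\qquad S_{i,a}=\sum_{i'<i}b_{i'}\mathsf H_j(x_{i'})_a.$$
Fact B.1 gives $\|S_{i,a}\|\lesssim\sqrt{nd^s}$. The outer sum is a martingale. Its increments have norm at most $d^{s+1}\sqrt{nd^s}$, and by (B.1) their conditional variances are at most $nd^{2s+1}$. The contribution is therefore at most
$$d^{s+1/2}/n+(d^{s+2/3}/n)^{3/2}=d^{-\Omega(1)}.\qquad∎$$

## C Deferred proofs from Section 4

Fix a regular $T$ and the rules of its samples.

### C.1 Expansion of the weight

Put $\zeta=1/d$ and $\omega=(\xi^1,\dots,\xi^r,\zeta)$, with the entrywise maximum norm. Near $\omega=0$,
$$\log w_l=\sum_c\Big(\frac{|z^c|^2-Q_c}2+\frac{\log(1-\zeta Q_c)+\zeta Q_c}{2\zeta}+\big(l_c-\tfrac t2-1\big)\log(1-\zeta Q_c)\Big).$$
This is holomorphic in $\omega$. Let $w_{l,e}$ be the degree-$e$ part of the Taylor series of $w_l$ in $\omega$. Then $w_{l,0}=1$, and $w_{l,e}$ is a polynomial in $z$ of degree at most $4e$.

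**Lemma C.1.** *Let $S\subseteq T$, $|l|\le J$ and $1\le e,q\le B$. Let $f,g$ be polynomials in $z_T$ of degree at most $J$, with norm at most one in $L^2(\pi_S)$. Then*
$$\int|fg|\,|w_{l,e}|\,d\pi_S\le(B^C\|\omega\|)^e,\qquad\int|fg|\,\Big|w_l-\sum_{e<q}w_{l,e}\Big|\,d\pi_S\le(B^Cd^{-1/4})^q.$$
*The first bound holds for all complex $\omega$, and the second at the actual value of $\omega$.*

*Proof.* Put $\rho(z)=1/(CB(1+|z|^2)^2)$. For $\|\omega\|\le\rho(z)$, the formula above gives $|\log w_l|\le1$. By Cauchy's estimate, $|w_{l,e}|\le3(\|\omega\|/\rho(z))^e$.

At the actual $\omega$, the inequality $(1-x)_+\le e^{-x}$ gives $w_l\le\exp(CBd^{-1/4}|z|^2)$ for all $z$. Treating the cases $\|\omega\|\le\rho(z)/2$ and $\|\omega\|>\rho(z)/2$ separately gives
$$\Big|w_l-\sum_{e<q}w_{l,e}\Big|\le(6+w_l)\big(2\|\omega\|/\rho(z)\big)^q.\tag{C.1}$$

Condition on $z_S$ and apply Hölder's inequality with exponents $2+2/B$, $2+2/B$ and $B+1$. Gaussian hypercontractivity bounds the first two norms by $3$ times the conditional $L^2$ norms.

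In $L^{2B+2}$, the function $\rho^{-e}$ has norm at most $B^{Ce}$. The function $w_l$ has norm at most $2$ there, since $d\ge B^C$. Averaging over $z_S$ with Cauchy–Schwarz completes the proof. ∎

### C.2 Holomorphic dependence

By (4.1) and (4.2), all our operators split into blocks indexed by $(l,b)$, simultaneously for all $S\subseteq T$. The block does not depend on $b$.

Fix $l$, and equip the polynomials in $z_T$ of degree at most $J-|l|$ with the orthonormal Hermite basis. Define $\Psi^0,\Pi^0,G_j^0,K_j^0$ as in Section 4.2, with $\pi_S$ and $\pi_\emptyset$ in place of $\mu_S$ and $\nu$. They satisfy the following bounds.

- $\|\Psi^0\|\le B^{CJ}$, since the atoms are bounded.
- The nonzero eigenvalues of $G_j^0$ lie in $[B^{-J},B^J]$. Indeed, $G^0$ is a tensor product of fixed finite-rank operators, each equal to $1$ in degree zero.
- The nonzero eigenvalues of $K_j^0$ lie in $[1/B,B^C]$. Indeed, it is a sum of commuting positive operators, one per sample. In degrees at least $k$ in its own variables, each is bounded below by a constant, because the leading forms of $\mathcal G_i$ span all forms of degree $k$. Only finitely many other degrees remain.

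Define a symmetric matrix $E_S=\Pi^0E_S\Pi^0$ by
$$\int fg\,w_l\,d\pi_S=\langle\Psi^0f,(I+E_S)\Psi^0g\rangle.$$
By Lemma C.1, $\|E_S\|\le B^Cd^{-1/4}$.

**Lemma C.2.** *In orthonormal coordinates common to all $S\subseteq T$, the $l$-block of each $F(S)$ with $F\in\mathcal F$ is a function of $(E_\emptyset,E_S)$ that does not otherwise depend on $d$ or on the points. This function extends holomorphically to complex symmetric $E_\emptyset$ and $E_S=\Pi^0E_S\Pi^0$ of norm at most $B^{-C}$, where it is bounded by $B^{CB}$.*

*Proof.* Let $\mathcal T$ keep the blocks above the diagonal and half of each diagonal block. Its norm is at most $J+1$. For small symmetric $E$, the equation $X=\mathcal T(E-X^\top X)$ can be solved by contraction.

This gives a holomorphic block upper triangular matrix $\Gamma(E)=I+X$, with $\Gamma^\top\Gamma=I+E$ and $\|X\|\le CB\|E\|$. If $E$ is supported on $\operatorname{ran}\Pi^0$, so is $X$.

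Use $\sqrt{\kappa_T}\,\Gamma(E_\emptyset)$ as orthonormal coordinates for $\nu$. In them, $\mu_S$ has matrix $L^\top L$, where
$$L=\Gamma(E_S)\,\Psi^0\,\Gamma(E_\emptyset)^{-1}.$$
Put $O_j=L_{jj}L_{jj}^\top$, regarded as an operator on $\operatorname{ran}\Pi_j^0$. At real arguments,
$$G_j=L_{jj}^\top L_{jj},\qquad\Psi_{jm}=L_{jj}^\top O_j^{-1/2}L_{jm},\qquad G_j^{-1/2}=L_{jj}^\top O_j^{-3/2}L_{jj}.\tag{C.2}$$

To extend these formulas, let $D_0=(G_j^0)^{1/2}$ on that range. Then
$$O_j-\lambda I=\Gamma(E_S)_{jj}\big[D_0(I+E')D_0-\lambda(I+E'')\big]\Gamma(E_S)_{jj}^\top,$$
with $\|E'\|,\|E''\|\le1/10$.

Consider the region $\{\operatorname{Re}\lambda>0,\ B^{-J}/2<|\lambda|<2B^J\}$. For $\lambda$ outside it and $a\in[B^{-J},B^J]$, we have $|a-\lambda|\ge(a+|\lambda|)/3$. Testing the bracket against a complex unit vector shows that its least singular value is at least $B^{-J}/5$.

Cauchy's formula on the boundary of the region therefore extends $O_j^{-1/2}$ holomorphically, with norm at most $B^{CJ}$.

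Multiplication by $g(z_i)$ is a fixed matrix of norm at most $B^C$, conjugated by $\Gamma(E_\emptyset)$. So $K$ is holomorphic, and $\|K_j-K_j^0\|\le B^C\|E_\emptyset\|\le1/(10B)$. At the actual arguments the two matrices have equal rank, by Lemma 4.1. A contour integral of $1/\lambda$ around the nonzero spectrum thus extends $K_j^+$, with norm at most $B^C$.

Finally, $Z$ is obtained from its diagonal blocks $G_j^{-1/2}+K_j^+$ by the finite triangular inversion formula. The resulting bound is $B^{CJ^2}\le B^{CB}$, and products give the other members of $\mathcal F$. ∎

### C.3 Proof of Lemma 4.2

Here all parameters other than $d$ are fixed.

For part 1, take $T=S$. By (C.2) and the discussion following it, $G_j$ and $K_j$ are within $O(d^{-1/4})$ of the fixed matrices $G_j^0$ and $K_j^0$, and have the same ranks. Formula (C.2) also bounds $\Psi$.

For part 2, take $T=S\cup\{0\}$. On polynomials of bounded degree, the quadratic form of $\pi_T$ is at most a constant times that of $\pi_S$. By Lemma C.1, the weighted forms in (4.2) are within a factor $1+O(d^{-1/4})$ of these. So $\Lambda$ exists, and the min–max principle gives the statement about its spectra.

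The signed measure $A_0-(1+\sum_{k\le l\le\bar l}L_l)\gamma$ annihilates polynomials of degree at most $\bar l$. Take $\bar l\ge2J+16q$, and expand the weights in (4.2) to order $4q$.

When we compare $\Lambda$ with $\Pi+\Delta$, all Taylor terms cancel. By (C.1) and Cauchy–Schwarz over $(l,b)$, the remainder contributes $O(d^{-q})\|\Psi f\|\|\Psi g\|$. ∎

### C.4 Proof of Lemma 4.5

Let $T=[t]$ and condition on its rules. If $T$ is regular, then
$$\varphi_T=\sum_{|l|\le J}m_l(d)\,\Theta_l\big((E_S)_{S\subseteq T}\big).$$
The multiplicity $m_l(d)$ is a product of dimensions of harmonic spaces. It is a polynomial in $d$ of degree $|l|$, and its coefficients have absolute sum at most $B^{CB}$.

The function $\Theta_l$ is a signed sum of at most $C^B$ traces of products of the blocks in Lemma C.2 and their transposes. It is therefore holomorphic and bounded by $B^{CB}$ on a ball of radius $B^{-C}$.

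Replace each $E_S$ by its Taylor polynomial in $\omega$ of degree less than $B$. By Lemma C.1 and Cauchy's estimate, this changes $\Theta_l$ by at most $B^{CB}d^{-B/4}$.

By Lemma C.1 again, the resulting function of $\omega$ is holomorphic and bounded by $B^{CB}$ on a polydisc of radius $B^{-C}$. Replace it by its own Taylor polynomial of degree less than $B$, at a cost of the same form. The coefficients of this polynomial do not depend on $d$, and their absolute sum is at most $B^{CB}$.

We may now discard the regularity event. By Lemma C.2, $|\varphi_T|\le B^{CB}d^J$ always. The Taylor polynomials have $L^2$ norm at most $B^{CB}$. Irregularity has probability at most $CB^2e^{-\sqrt d/C}\le d^{-B}$.

Each entry of $\xi$ is an average of $d$ i.i.d. centered Gaussian quadratics. By the moment–cumulant formula, the mean of a product of $e\le B$ entries is a polynomial in $1/d$ whose coefficients have absolute sum at most $B^{CB}$.

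Taking expectations, multiplying by $m_l(d)$, summing over $l$ and averaging over the rules gives the required Laurent polynomial. ∎
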